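# How Far First-or-Last Influence Extends in Heterogeneous Populations with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Saxena, Kumar, Gupta, Sahasrabudhe and Moharir ask when a campaign with a limited budget should influence a well-mixed population before a deadline. Their answer is to influence either first or last. Their individuals redraw their behavioural type independently at every update. We study what remains of this answer when types have memory and their own flip probabilities. We work in the large-population limit, with a horizon proportional to the population size.

For conformists whose types follow a Markov chain, we prove a trichotomy. If no type leans against the campaign, the best way to spend the whole budget is to influence first. If no type leans towards it, the best way is to influence last. With any two conformist rules of opposite lean, every schedule that stops before the deadline can be essentially the only successful one. For a suitable chain, initial state, horizon and influence strength, it wins a fraction $1-\varepsilon$ of the population, while every schedule at distance at least $\varepsilon$ from it wins at most $\varepsilon$.

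For types that never change, we prove a sharp square-root law. If the population starts at rest with both opinions present, and influence never turns a supporter away, then no schedule wins more than the square root of the fraction won by influencing last.

## 1 Introduction

The voter model describes a society in which individuals revise a binary opinion by looking at others. Saxena et al. [1] study a version with three kinds of behaviour. A strong-willed individual ignores the others, a conformist is drawn to their opinion, and a rebel is repelled by it. An agency may influence the population during a fraction $b$ of the time, and wants as many "Yes" opinions as possible at a deadline.

The recommendations of [1] involve only two strategies: spend the budget at the start, or spend it at the end. The analysis is one-dimensional, because the behaviour of an individual is drawn afresh at each update. Someone who conformed yesterday is no more likely than anyone else to conform today.

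We ask how far this independence can be relaxed. We keep the complete graph, the linear update rules, the influence mechanism and the objective of [1]. We let the type of each individual follow a Markov chain that does not depend on any opinion, and we let types have different flip probabilities.

The answer is easiest to state when the society is at rest before the campaign, both opinions are present, and influence never turns a Yes into a No. The table gives the supremum, over populations and campaign parameters, of the fraction of the population lost by influencing last rather than optimally.

| Types are | Worst-case loss | Result |
|---|---|---|
| redrawn independently | $0$ | Proposition 1 |
| fixed for all time | $1/4$ | Theorems 2 and 3 |
| Markov | $1$ | Theorem 1 and Corollary 1 |

The values are the same if the agency takes the better of influencing first and influencing last. In the Markov case, no bounded number of bursts reduces the worst-case loss. Indeed, any schedule that stops before the deadline can be forced on the agency, even by conformists whose successive choices of rule are arbitrarily close to independent.

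### 1.1 Related Work

For a single conformist rule, Kumar, Sahasrabudhe and Moharir [2] showed that the sign of the bias decides between first and last. Gupta, Moharir and Sahasrabudhe [3] extend this to sampled opinions and study graphs. They also observe that on a hub-and-spoke graph the value of a strategy depends on whether it reaches the hub. Parts (i) and (ii) of our Theorem 1 extend the single-rule result by an exchange argument, as in [1]. Our counterexamples need no graph structure.

Eshghi et al. [4] show that optimal advertising for linear consensus dynamics on a network comes in waves. Brede, Restocchi and Stein [5] study how the horizon affects which voters to target. Fibich and Golan [6] study optimal promotion in the Bass model on networks.

Voters with fixed individual preferences appear in [7]. Jędrzejewski and Mendes [8] compare redrawn ("annealed") and fixed ("quenched") types in general binary-choice dynamics. Memory is known to create a drift in the latent voter model [9], where it is triggered by changes of opinion.

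The closest precedent for our Lemma 2 is the work of Cordero, Hummel and Schertzer [10]. They obtain polynomial drifts vanishing at $0$ and $1$ from Moran models with nonlinear many-parent rules. See also the voter model perturbations of [11]. We borrow the idea of producing a drift by perturbing a neutral model. Here, however, the update rules are two prescribed linear ones, and only the order in which they are used may be designed.

### 1.2 Organization

Section 2 defines the model and Section 3 gives its O.D.E. limit. The results are stated in Section 4 and proved in Section 5. Section 6 concludes. The appendix treats finite populations.

## 2 Setting

There are $M$ individuals, each holding the opinion Yes or No. We write $y$ for the current fraction of Yes opinions.

A *rule* is a pair of affine functions $P,Q:[0,1]\to[0,1]$. An individual using it moves from Yes to No with probability $P(y)$, and from No to Yes with probability $Q(y)$. The rules of [1] are:

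- Strong-willed, $S(p,q)$: $P=p$ and $Q=q$.
- Conformist, $C(p,q)$: $P=p(1-y)$ and $Q=qy$.
- Rebel, $R(p,q)$: $P=py$ and $Q=q(1-y)$.

A *population* consists of a finite set $I$ of types, a rule $(P_i,Q_i)$ for each type, and a stochastic matrix $\Gamma$ on $I$ with a positive stationary distribution $w$. The initial share of type $i$ is $w_i$.

In each of $T=\lfloor\tau M\rfloor$ time-slots, the agency decides whether to influence. One individual is then chosen uniformly at random.

- In an influenced slot, this individual keeps their type. They move from Yes to No with probability $\tilde p$, and from No to Yes with probability $\tilde q$.
- In a *free* (uninfluenced) slot, an individual of type $i$ takes type $j$ with probability $\Gamma_{ij}$, and then updates by rule $j$.

Types are *independent* if every row of $\Gamma$ equals $w$. This case contains Models I and II of [1]. Types are *fixed* if $\Gamma$ is the identity.

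**Assumption 1** (Rational influence [1]). $\tilde p<\tilde q$.

We put $\kappa=\tilde p+\tilde q$ and $\alpha=\tilde q/\kappa\in(1/2,1]$.

## 3 Preliminaries

**Definition 1** (Strategies). A strategy is a function $u:[0,1]\to\{0,1\}$ that is constant on each of finitely many intervals of positive length. Its argument is the elapsed fraction of the horizon, and the value $1$ means influence. Its *bursts* are the maximal intervals on which $u=1$. Its *cost* is $\int_0^1u$. It is *two-ended* if $\{u=0\}$ is an interval.

For a budget $b\in(0,1)$, the strategies $\mathcal S_F$ and $\mathcal S_L$ have the single bursts $[0,b]$ and $[1-b,1]$ respectively.

Measure time in units of $M$ slots. Let $y_i$ be the Yes fraction within type $i$, so that $y=\sum_iw_iy_i$. The *state* is $\mathbf y=(y_i)\in[0,1]^I$. Define

$$R_j(v,y)=v+Q_j(y)(1-v)-P_j(y)v,\qquad \bar y_j=\sum_i\frac{w_i\Gamma_{ij}}{w_j}\,y_i .$$

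The function $R_j$ is affine in $v$, and $\bar y_j$ is a convex combination of the $y_i$. The limiting O.D.E. on $[0,\tau]$ is

$$
\dot y_j=\begin{cases}V_j(\mathbf y):=R_j(\bar y_j,y)-y_j&\text{if }u(t/\tau)=0,\\ \kappa(\alpha-y_j)&\text{if }u(t/\tau)=1.\end{cases}\tag{1}
$$

A burst of duration $t$ therefore acts by

$$A_\rho\mathbf y=\rho\mathbf y+(1-\rho)\alpha\mathbf 1,\qquad\rho=e^{-\kappa t}.$$

**Definition 2** (Value and rest states). The value of a strategy is $J(u)=y(\tau)$. A *rest state* is a state with $V(\mathbf y)=0$.

As in [1], we state our results for the O.D.E. The next lemma, proved in the appendix, transfers bounds on $J$ to finite populations.

**Lemma 1.** *Fix a population, $\tilde p,\tilde q,\tau$ and an initial state. Suppose the initial frequencies of the (type, opinion) pairs match them up to $O(M^{-1/2})$. Let the agency decide on each slot using any information about the past, and let $u$ be the realized strategy. Then the final number $Y(T)$ of Yes opinions satisfies*

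$$E\,|Y(T)/M-J(u)|=O(M^{-1/2}),$$

*uniformly over agencies.*

We use two standard facts about a $C^1$ vector field $V$ on a closed box [12].

- **Comparison.** Suppose $\partial V_j/\partial y_i\ge0$ for $i\ne j$. If curves in the box satisfy $\dot{\mathbf v}\le V(\mathbf v)$, $\dot{\mathbf y}\ge V(\mathbf y)$ and $\mathbf v(0)\le\mathbf y(0)$ coordinatewise, then $\mathbf v(t)\le\mathbf y(t)$ for $t\ge0$.
- **Invariance.** Suppose that, for each $j$, $V_j\le0$ on the upper face in coordinate $j$ and $V_j\ge0$ on the lower face. Then solutions starting in the box remain in it.

## 4 Main Results and Discussion

### 4.1 Markov Types

**Theorem 1.** *Let $\mathcal C$ be a finite set of conformist rules, and fix $\alpha\in(1/2,1]$.*

*(i) Suppose $p\le q$ for every rule in $\mathcal C$. For every population with rules in $\mathcal C$, every initial state and all $\kappa,\tau,b$, the strategy $\mathcal S_F$ is optimal among strategies of cost $b$.*

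*(ii) If $p\ge q$ for every rule in $\mathcal C$, the same holds for $\mathcal S_L$.*

*(iii) Otherwise, take from $\mathcal C$ a rule with $p<q$ and a rule with $p>q$. Let $u^*$ be any strategy that vanishes near the deadline, and let $0<\varepsilon<1/2$. There exist a population using only these two rules, parameters $\kappa,\tau$, and an initial state such that*

$$J(u^*)\ge1-\varepsilon,\qquad J(u)\le\varepsilon\quad\text{whenever }\int_0^1|u-u^*|\ge\varepsilon .$$

*The probability of using the second rule next is within $\varepsilon$ of one constant, whatever the current type. If $u^*$ begins with a burst, the initial state can be a rest state with Yes fraction in $(0,\varepsilon)$.*

Part (iii) places no restriction on the cost of $u$, so even a larger budget does not make up for wrong timing.

**Corollary 1.** *Fix two rules as in (iii), $\alpha\in(1/2,1]$, $b\in(0,1)$, $k\ge1$ and $\varepsilon>0$. For some population using these rules, some $\kappa,\tau$, and some rest state with both opinions present, a strategy of cost $b$ has value at least $1-\varepsilon$, while every strategy with at most $k$ bursts has value at most $\varepsilon$.*

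Memory is what causes this. An independent mixture of conformist rules is again a conformist rule, so (i) or (ii) applies to it.

A small example shows the mechanism. A fair coin choosing between $C(0,1)$ and $C(1,0)$ gives $C(\frac12,\frac12)$, for which all strategies of equal cost tie. Now let each individual change rule with probability $\frac12+\eta$ at each update. Each rule is still used half of the time. But the computation in Section 5.2 gives the drift $\eta\,y(1-y)(2y-1)$ to first order in $\eta$, which has a tipping point at $1/2$. Longer memory lets us place tipping points wherever we like.

### 4.2 Fixed Types

In this subsection the population starts in a rest state with Yes fraction $y_0\in(0,1)$. Put

$$\beta=1-e^{-\kappa b\tau},\qquad y_L=J(\mathcal S_L)=y_0+\beta(\alpha-y_0).$$

Independent types give the following baseline.

**Proposition 1.** *If types are independent and $y_0\le\alpha$, then $\mathcal S_L$ is optimal among strategies of cost at most $b$.*

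For fixed types, the relevant quantity is the positive root $\Lambda$ of

$$\Lambda(\Lambda-y_0)=\alpha\beta(1-y_0).\tag{2}$$

**Theorem 2.** *Consider any population with fixed types, started at rest with $y_0\in(0,1)$. Assume at least one of the following:*

*(a) every $Q_i$ is nondecreasing and every $P_i$ is nonincreasing;*

*(b) $\tilde p\,y_0^2\le\tilde q\,(1-y_0)^2$.*

*Then $J(u)\le\Lambda$ for every strategy of cost at most $b$. In particular, if $\tilde p=0$, then*

$$J(u)\le\sqrt{y_L}\le y_L+\tfrac14 .$$

Condition (a) covers all societies of strong-willed individuals and conformists. Condition (b) allows arbitrary rules, including rebels. It holds whenever $\tilde p=0$ or $y_0\le1/2$. The bound does not depend on the number of types, and two types already make it sharp.

**Theorem 3.** *Fix $y_0,\beta,b\in(0,1)$, $\alpha\in(1/2,1]$ and $\varepsilon>0$. There exist a population with one fixed conformist type and one fixed strong-willed type, a rest state with Yes fraction $y_0$, and $\kappa,\tau$ with $1-e^{-\kappa b\tau}=\beta$, such that the following hold.*

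*(i) Some single burst of cost $b$ has value at least $\Lambda-\varepsilon$.*

*(ii) $J(\mathcal S_F)\le y_0+\varepsilon$, and every two-ended strategy of cost at most $b$ has value at most $\max(y_0,y_L)+\varepsilon$.*

*(iii) If $\alpha=1$, no strategy with finitely many bursts is optimal for the budget $b$.*

For example, take $\alpha=1$, $\beta=1/4$ and $y_0$ close to $0$. Influencing first wins almost nobody, influencing last wins about a quarter, and a well-placed burst wins about half.

In this example, the campaign creates a temporary group of strong-willed supporters, whom the conformists then follow. After an early burst, these supporters have lapsed by the deadline. After a late burst, the conformists have had no time to follow them.

## 5 Proofs

For a conformist rule $C(p,q)$, put $d=q-p$. Then

$$R(v,y)=v+p(y-v)+d\,y(1-v).\tag{3}$$

On $[0,1]^2$ we have $\partial_vR=1-qy-p(1-y)\in[0,1]$ and $\partial_yR=q(1-v)+pv\ge0$.

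### 5.1 Proof of Theorem 1(i) and (ii)

These derivatives show that comparison applies to $V$. In particular, its flow $\Phi_t$ preserves the coordinatewise order, and so does $A_\rho$. Expanding (3) gives

$$
V_j(A_\rho\mathbf y)-\rho V_j(\mathbf y)=d_j(1-\rho)\Big[\rho(1-\alpha)y\bar y_j+\rho\alpha(1-y)(1-\bar y_j)+(1-\rho)\alpha(1-\alpha)\Big].
$$

The bracket is nonnegative. If all $d_j\ge0$, the curve $\mathbf v(t)=A_\rho\Phi_t\mathbf y$ therefore satisfies $\dot{\mathbf v}\le V(\mathbf v)$. By comparison,

$$A_\rho\Phi_t\mathbf y\le\Phi_tA_\rho\mathbf y.$$

So exchanging a burst with the free interval before it cannot lower $J$. Finitely many exchanges turn any strategy of cost $b$ into $\mathcal S_F$. If all $d_j\le0$, the inequalities reverse and we arrive at $\mathcal S_L$. ∎

### 5.2 Proof of Theorem 1(iii)

Label the two rules $+$ and $-$, so that $d_+>0>d_-$. Put

$$\omega=\frac{d_+}{d_+-d_-}\in(0,1),\qquad\bar p=\omega p_-+(1-\omega)p_+>0.$$

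By (3), using rule $-$ with probability $\omega$ is neutral:

$$\omega R_-(v,y)+(1-\omega)R_+(v,y)=v+\bar p(y-v).\tag{4}$$

We first show that weak memory turns this mixture into any drift.

**Lemma 2.** *Let $g$ be Lipschitz on $[0,1]$ with $g(0)=g(1)=0$, and let $\sigma,\varepsilon'\in(0,1]$. For all sufficiently small $\eta>0$, there is a population using the rules $\pm$ with the following properties, where $\tau=1/\eta$ and $\kappa=\sigma\eta$.*

*(a) From every type, the next rule is $-$ with probability within $\varepsilon'$ of $\omega$.*

*(b) For every initial state and every strategy, $|J(u)-\xi(1)|\le\varepsilon'$, where*

$$\xi'=(1-u)\,g(\xi)+u\,\sigma(\alpha-\xi),\qquad\xi(0)=y(0).\tag{5}$$

*(c) If points $0<\theta_1<\theta_2<1$ with $g(\theta_1)>0>g(\theta_2)$ are given in advance, there is a rest state with Yes fraction in $(\theta_1,\theta_2)$.*

*Proof.* The Bernstein polynomials of $g$ vanish at $0$ and $1$ and converge uniformly to $g$. By Gronwall's inequality, with the Lipschitz constant of $g$, the corresponding solutions of (5) converge uniformly in $u$ and $\xi(0)$. The signs at $\theta_1,\theta_2$ are eventually preserved. So we may assume that $g$ is a polynomial of degree at most $n+2$, with $n\ge1$.

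*A basis.* Let

$$D(v,y)=R_+(v,y)-R_-(v,y)=(p_+-p_-)(y-v)+(d_+-d_-)\,y(1-v),$$

and define

$$\pi_0(y)=y,\qquad\pi_{j+1}(y)=R_-(\pi_j(y),y),\qquad g_j(y)=D(\pi_j(y),y).$$

Since $d_-\ne0$, induction shows that $\pi_j$ has degree exactly $j+1$, with $\pi_j(0)=0$ and $\pi_j(1)=1$. Since $d_+\neq d_-$, the polynomial $g_j$ has degree exactly $j+2$, and it vanishes at $0$ and $1$. Hence $g_0,\dots,g_n$ form a basis of the polynomials of degree at most $n+2$ that vanish at both points. Write

$$g=\sum_{j=0}^nc_j\,\omega^jg_j,\qquad h_r=c_0+\dots+c_r .$$

*The population.* The types are $0,\dots,n$. Type $0$ uses rule $+$, and the others use rule $-$. From type $r$, an individual moves to $\min(r+1,n)$ with probability $\omega-\eta h_r$, and to $0$ otherwise. The type thus counts consecutive uses of rule $-$, up to $n$. For small $\eta$ this is an irreducible chain and (a) holds.

Below, implied constants do not depend on $\eta$, the strategy or the initial state. Put

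$$W_j=\sum_{r\ge j}w_r,\qquad v_j=\frac1{W_j}\sum_{r\ge j}w_ry_r,$$

so that $W_0=1$ and $v_0=y$. For $1\le j\le n$, a transition ends in a type at least $j$ exactly when it starts in a type at least $j-1$ and uses rule $-$. Stationarity gives $W_j=\sum_{r\ge j-1}w_r(\omega-\eta h_r)$. Hence $W_j=\omega^j+O(\eta)$.

*Proof of (b).* During free time, we sum (1) with weights $w$ and use (4). Since $D$ is affine in its first argument,

$$\dot y=\eta\sum_rw_rh_rD(y_r,y)=\eta\sum_jc_jW_jD(v_j,y).\tag{6}$$

Summing only over the types at least $j$, for $j\ge1$, gives

$$\dot v_j=\frac1{W_j}\sum_{r\ge j-1}w_r(\omega-\eta h_r)R_-(y_r,y)-v_j=R_-(v_{j-1},y)-v_j+O(\eta).\tag{7}$$

Let $e_j=v_j-\pi_j(y)$, so that $e_0=0$. We have $\dot y=O(\eta)$ at all times, and $\dot v_j=O(\eta)$ during bursts. Using (7) and $|\partial_vR_-|\le1$, we get, almost everywhere,

$$\frac{d}{dt}|e_j|\le(1-u)\big(|e_{j-1}|-|e_j|\big)+O(\eta).$$

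Put $E_j=\int_0^{1/\eta}(1-u)|e_j|\,dt$. Integrating the last inequality gives $E_j\le E_{j-1}+O(1)$. Since $E_0=0$, every $E_j$ is $O(1)$.

By (6) and the choice of the $c_j$,

$$\dot y=\eta\big[(1-u)g(y)+u\sigma(\alpha-y)\big]+(1-u)\,O\Big(\eta\sum_j|e_j|+\eta^2\Big).$$

The absolute value of the last term has integral $O(\eta)$ over $[0,1/\eta]$. Gronwall's inequality in the time $s=\eta t$ gives $|J(u)-\xi(1)|=O(\eta)$.

*Proof of (c).* For $\theta\in[\theta_1,\theta_2]$, consider the equations $y_j=R_j(\bar y_j,\theta)$. Both rules have $p+q>0$, so $\partial_vR_j(v,\theta)$ is bounded away from $1$. The right side is therefore a uniform contraction of the cube in the maximum norm. Its fixed point depends continuously on $\theta$. Let $y(\theta)$ be the Yes fraction of this fixed point.

The summations that gave (6) and (7) now give

$$\bar p\,(y(\theta)-\theta)=\eta\sum_jc_jW_jD(v_j,\theta),\qquad v_j=R_-(v_{j-1},\theta)+O(\eta).$$

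The first identity shows $v_0=\theta+O(\eta)$. The second then shows $v_j=\pi_j(\theta)+O(\eta)$. Substituting back,

$$\bar p\,(y(\theta)-\theta)=\eta g(\theta)+O(\eta^2).$$

For small $\eta$, this has opposite signs at $\theta_1$ and $\theta_2$. At a zero in between, the fixed point is a rest state. ∎

It remains to choose the drift. We arrange that, at each level of support along its path, $u^*$ takes the faster of the two available actions. We then place a region of very rapid growth at a level that $u^*$ only just reaches in time.

*Proof of Theorem 1(iii).* Put $y_0=\varepsilon/4$, $\sigma=\varepsilon/8$ and $f(\xi)=\sigma(\alpha-\xi)$. Let $u^*$ have $N$ switching times in $(0,1)$. Choose $\delta>0$ so that $6(N+1)\delta<\varepsilon$, and so that the switching times and the points $0,1$ are more than $3\delta$ apart.

Choose a Lipschitz function $\gamma:[0,1]\to[-1,2]$ such that:

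- $\gamma\le1$ where $u^*=1$, and $\gamma\ge1$ where $u^*=0$.
- At distance at least $\delta$ from all switching times, $\gamma\le0$ where $u^*=1$, and $\gamma=2$ where $u^*=0$.
- If $u^*$ begins with a burst, then $\gamma(0)=0$ and $\gamma<0$ on $(0,\delta)$.

Let $z$ solve $z'(s)=f(z(s))\max(1,\gamma(s))$ with $z(0)=y_0$. On $[0,1]$ we have $z\le y_0+2\sigma=\varepsilon/2<\alpha$. So $z$ is $C^1$ with positive derivative. Put $\ell=z(1-2\delta)$ and $\ell'=z(1-\delta)$. Define $g$ on $[y_0,\ell]$ by

$$g(z(s))=f(z(s))\,\gamma(s).$$

Extend $g$ to a Lipschitz function on $[0,1]$ with $g(0)=g(1)=0$ and

$$g>0\text{ on }(0,y_0),\qquad g\ge2f\text{ on }[\ell,\ell'],\qquad g\ge1/\delta\text{ on }[\ell',1-\tfrac\varepsilon2],\qquad g\ge0\text{ on }[1-\tfrac\varepsilon2,1].$$

We now study (5) with $\xi(0)=y_0$.

*The strategy $u^*$ succeeds.* Its solution equals $z$ until time $1-2\delta$, and $u^*$ is off from then on. The solution reaches $\ell'$ by time $1-\delta$. It then moves with speed at least $1/\delta$ until it reaches $1-\varepsilon/2$. Hence $\xi(1)\ge1-\varepsilon/2$.

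*Distant strategies fail.* Suppose that a strategy $u$ gives $\xi(1)>\varepsilon/2$. Then $\xi$ first reaches $\ell$ at some time $s_1\le1$. It never goes below $y_0$, because $g(y_0)\ge0$ and $f(y_0)>0$. So on $[0,s_1]$ we may define $\psi(s)=z^{-1}(\xi(s))$, and

$$\psi'=\frac{u+(1-u)\gamma(\psi)}{\max(1,\gamma(\psi))}\le1 .$$

The lag $s-\psi(s)$ starts at $0$ and is nondecreasing. At $s_1$ it equals $s_1-(1-2\delta)\le2\delta$. In particular, $s_1\ge1-2\delta$.

Let $s\le s_1$ be more than $3\delta$ from every switching time. Then $\psi(s)\in[s-2\delta,s]$ is more than $\delta$ from every switching time, and $u^*(\psi(s))=u^*(s)$. If also $u(s)\ne u^*(s)$, the formula gives $\psi'(s)\le1/2$. Since the total lag is at most $2\delta$, such times have measure at most $4\delta$. Adding the neighbourhoods of the switching times and the interval $[s_1,1]$, we obtain

$$\int_0^1|u-u^*|\le4\delta+6N\delta+2\delta<\varepsilon .$$

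So every strategy at distance at least $\varepsilon$ from $u^*$ gives $\xi(1)\le\varepsilon/2$.

*Transfer to a population.* By Gronwall's inequality, there is $\Delta\in(0,y_0)$ such that changing $\xi(0)$ by at most $\Delta$ changes $\xi(1)$ by at most $\varepsilon/4$, for every $u$. Apply Lemma 2 with $\varepsilon'=\varepsilon/4$. Both claimed bounds then hold from every state with $|y(0)-y_0|\le\Delta$.

If $u^*$ begins with a burst, take $\Delta$ small enough that $g(y_0-\Delta)>0>g(y_0+\Delta)$. Lemma 2(c) then provides a rest state in this range. ∎

### 5.3 Proof of Corollary 1

We may assume $\varepsilon<\min(b,1-b)/(k+1)$. Let $u^*$ have $k+1$ bursts of length $b/(k+1)$, each followed by a gap of length $(1-b)/(k+1)$. A strategy within distance $\varepsilon$ of $u^*$ is on somewhere in each of these bursts and off somewhere in each gap. It therefore has at least $k+1$ bursts. Apply Theorem 1(iii). ∎

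### 5.4 Proofs of Proposition 1 and Theorem 2

With fixed types, $V_i=Q_i(y)(1-y_i)-P_i(y)y_i$. Let $(y_i^*)$ be the rest state, and put $x_0=1-y_0$. For $K>0$, let

$$m_K(v)=\frac{Kv}{1-v+Kv}$$

be the map that multiplies odds by $K$.

**Lemma 3.** *Let $K\ge1$ and $m_{1/K}(y_0)\le y\le m_K(y_0)$. Then $V_i\le0$ if $y_i\ge m_K(y_i^*)$, and $V_i\ge0$ if $y_i\le m_{1/K}(y_i^*)$. Under condition (a) of Theorem 2, the first conclusion needs only $y\le m_K(y_0)$.*

*Proof.* Let $r$ be the smaller of $y/y_0$ and $(1-y)/x_0$. The larger is at most $Kr$. A nonnegative affine function $F$ on $[0,1]$ is a nonnegative combination of $y$ and $1-y$. Therefore $rF(y_0)\le F(y)\le KrF(y_0)$.

Put $n_i=P_i(y_0)+Q_i(y_0)$. The rest condition says that $Q_i(y_0)=n_iy_i^*$ and $P_i(y_0)=n_i(1-y_i^*)$. Hence

$$V_i\le rn_i\big[Ky_i^*(1-y_i)-(1-y_i^*)y_i\big].$$

The bracket is nonpositive exactly when $y_i\ge m_K(y_i^*)$. Exchanging Yes and No gives the second conclusion.

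Under (a), if $y<y_0$, replacing $y$ by $y_0$ in the rule can only increase $V_i$. The same bound then applies with $r=1$. ∎

*Proof of Proposition 1.* For independent types, $\bar y_j=y$. So $y$ evolves like a single fixed type with the averaged rule and rest state $y_0$. By Lemma 3, $\dot y\le0$ during free time whenever $y\ge y_0$.

Induction over the intervals of the strategy now gives $y\le\alpha-(\alpha-y_0)e^{-\kappa t'}$, where $t'$ is the time influenced so far. Since $t'\le b\tau$, this is at most $y_L$. ∎

*Proof of Theorem 2.* We confine the state to a box that is invariant during free time and is enlarged only by bursts.

*The boxes.* Write $K=1+k$ with $k\ge0$. For $\theta\in(0,1)$, put

$$a(k,\theta)=\frac{k(1+k)\theta^2}{(1+k\theta)^2},\qquad c(k,\theta)=\frac{1+k}{1+k\theta(2-\theta)} .$$

The tangent to the concave function $m_K$ at $\theta$ is

$$v\mapsto\frac{(1+k)(v+k\theta^2)}{(1+k\theta)^2}=1-\big(1-a(k,\theta)\big)\big(1-c(k,\theta)v\big).$$

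As $k$ grows, $a$ increases strictly from $0$ towards $1$, and $c$ is nondecreasing. Let $a_+,c_+$ be the values at $\theta=y_0$, and $a_-,c_-$ the values at $\theta=x_0$. Let $B_k$ be the set of states such that, for all $i$,

$$1-y_i\ge(1-a_+)(1-c_+y_i^*),\tag{8}$$

$$y_i\ge(1-a_-)\big(1-c_-(1-y_i^*)\big).\tag{9}$$

Under condition (a), we omit (9). In either case the rest state lies in $B_0$.

*Free time preserves $B_k$.* Inequality (8) bounds $y_i$ above by the tangent to $m_K$ at $y_0$, evaluated at $y_i^*$. The tangent is affine and $\sum_iw_iy_i^*=y_0$, so averaging gives $y\le m_K(y_0)$ on $B_k$. The tangent also lies above $m_K$, so $y_i\ge m_K(y_i^*)$ on the upper face in coordinate $i$.

Since $m_{1/K}(v)=1-m_K(1-v)$, inequality (9) gives in the same way $y\ge m_{1/K}(y_0)$ on $B_k$, and $y_i\le m_{1/K}(y_i^*)$ on the lower face. When (9) is omitted, the lower face is $y_i=0$, where $V_i\ge0$. Lemma 3 and the invariance criterion show that $B_k$ is preserved.

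*Bursts.* Suppose $\mathbf y\in B_k$ and $a_+<\alpha$. Let $\mathbf y'=A_\rho\mathbf y$. Define $k'\ge k$ by

$$a_+'=\rho a_++(1-\rho)\alpha,\tag{10}$$

where primes on $a_\pm,c_\pm$ denote values at $k'$. We claim that $\mathbf y'\in B_{k'}$.

For (8), using $1-c_+y_i^*\le1$, we have

$$1-y_i'=\rho(1-y_i)+(1-\rho)(1-\alpha)\ge(1-a_+')(1-c_+y_i^*)\ge(1-a_+')(1-c_+'y_i^*).$$

For (9), we may assume that (b) holds and that $1-c_-'(1-y_i^*)>0$. The same computation gives

$$y_i'\ge\big[\rho(1-a_-)+(1-\rho)\alpha\big]\big(1-c_-'(1-y_i^*)\big).$$

It therefore suffices to prove

$$a_-'\ge\rho a_-+(1-\rho)(1-\alpha).\tag{11}$$

Suppose first that $y_0\ge1/2$. Then $a_-=G(k)\,a_+$, where

$$G(k)=\Big(\frac{x_0(1+ky_0)}{y_0(1+kx_0)}\Big)^2$$

is nondecreasing. By (b), $G(0)=(x_0/y_0)^2\ge(1-\alpha)/\alpha$. Multiplying (10) by $G(k')$ gives (11).

Suppose next that $y_0<1/2$. We have $1-a=(1+k\theta(2-\theta))/(1+k\theta)^2$, and so

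$$-\partial_k\log(1-a)=\frac{\theta}{1+k\theta}\Big(1-\frac{1-\theta}{1+k\theta(2-\theta)}\Big).$$

Both factors are positive and increase with $\theta$, and $x_0>y_0$. Integrating over $[0,k]$ and over $[k,k']$ gives

$$1-a_-\le1-a_+,\qquad\frac{1-a_-'}{1-a_-}\le\frac{1-a_+'}{1-a_+}.$$

Together with (10) and $\alpha>1/2$, these imply

$$1-a_-'\le\frac{1-a_-}{1-a_+}\big[\rho(1-a_+)+(1-\rho)(1-\alpha)\big]\le\rho(1-a_-)+(1-\rho)\alpha .$$

This is (11), and the claim follows.

*Conclusion.* We start with $a_+=0$. The product of the factors $\rho$ over all bursts is at least $1-\beta$. By (10), the final state lies in a box $B_k$ with $a_+\le\alpha\beta$. Hence $J(u)\le Z:=m_{1+k}(y_0)$, where

$$Z(Z-y_0)=\frac{(1+k)y_0}{1+ky_0}\cdot\frac{ky_0x_0}{1+ky_0}=a_+x_0\le\alpha\beta x_0 .$$

By (2), $Z\le\Lambda$. If $\tilde p=0$, then (b) holds, $\alpha=1$ and $\Lambda<1$. In that case $\Lambda^2=\Lambda y_0+\beta x_0\le y_L$. ∎

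### 5.5 Proof of Theorem 3

Let $x_0=1-y_0$ and $0<\lambda<x_0$. A share $\lambda$ of the population uses $S(\nu,0)$, and the rest use $C(1-\lambda/x_0,\,1)$. Write $y_S$ and $y_C$ for the Yes fractions of the two types. Substituting $(1-\lambda)y_C=y-\lambda y_S$ into (1) gives, during free time,

$$\dot y_S=-\nu y_S,\qquad\dot y=\frac{\lambda}{x_0}\Big[y_S\big(x_0-\lambda(1-y)\big)-y(y-y_0)\Big]-\lambda\nu y_S .\tag{12}$$

So $y_S=0$, $y_C=y_0/(1-\lambda)$ is a rest state with Yes fraction $y_0$. We choose $\lambda$, a delay $H$, the rate $\nu$ and the horizon $\tau$, in that order. We then set $\kappa=-\log(1-\beta)/(b\tau)$, which is at most $1$ for large $\tau$.

*(i)* A single burst of cost $b$ takes the rest state to $y_S=\alpha\beta$, $y=y_L$. If $\nu=0$, then by (12) the subsequent free evolution converges to the unique positive root $\Lambda_\lambda$ of

$$y(y-y_0)=\alpha\beta\big(x_0-\lambda(1-y)\big).\tag{13}$$

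As $\lambda\to0$, this root tends to $\Lambda$. Choose $\lambda$, and then $H$, so that $y>\Lambda-\varepsilon$ after $H$ units of free time. By continuous dependence, this remains true for some $\nu>0$. For any $\tau>H/(1-b)$, place the burst so that it ends at time $\tau-H$.

*(ii)* At time $t$ into a free interval, from any state, (12) gives

$$\dot y\le\frac{\lambda}{x_0}\big[e^{-\nu t}-y(y-y_0)\big].$$

Once $e^{-\nu t}\le\varepsilon^2/2$, we have $\dot y\le-\lambda\varepsilon^2/(2x_0)$ whenever $y\ge y_0+\varepsilon$. So there is a time $t_0$, independent of the state, after which $y\le y_0+\varepsilon$.

Take $\tau$ with $(1-b)\tau\ge t_0$. A two-ended strategy of cost at most $b$ then ends its free interval with $y\le y_0+\varepsilon$. This proves the bound for $\mathcal S_F$. A final burst has $\rho\in[1-\beta,1]$, and so gives at most

$$\rho(y_0+\varepsilon)+(1-\rho)\alpha\le\max(y_0,y_L)+\varepsilon.$$

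*(iii)* For $\alpha=1$, equation (2) reads $\Lambda(\Lambda-y_0)=y_L-y_0$. Since $\Lambda<1$, we have $\Lambda>y_L$. We may assume $2\varepsilon<\Lambda-y_L$. By (i) and (ii), no two-ended strategy is then optimal.

Any other strategy has a burst with free time on both sides. Suppose this burst takes the state $\mathbf 1-\mathbf x$ to $\mathbf 1-\rho\mathbf x$, where $\rho<1$. Let $\boldsymbol\zeta$ be the gradient of the final Yes fraction with respect to the state just after the burst. The variational equation of (1) has nonnegative off-diagonal coefficients. Its fundamental matrix is therefore nonnegative with positive diagonal, and so $\zeta_S>0$.

Insert a free interval of length $h$ into the burst, at the moment when the state is $\mathbf 1-r\mathbf x$. This changes the final Yes fraction by $h\phi(r)+o(h)$, where

$$\phi(r)=\frac{\rho}{r}\,\boldsymbol\zeta\cdot V(\mathbf 1-r\mathbf x),\qquad r\in[\rho,1].$$

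Likewise, deleting $h$ units of free time just before or just after the burst changes it by $-h\phi(1)+o(h)$ or $-h\phi(\rho)+o(h)$ respectively. These first-order changes add, because the final state is smooth in the interval lengths.

The field $V$ is quadratic, with $V_C(\mathbf 1)=0$ and $V_S(\mathbf 1)=-\nu$. Hence $\phi(r)$ is an affine function of $r$ minus $\rho\nu\zeta_S/r$. It is strictly concave, so

$$\phi\big(\tfrac{1+\rho}2\big)>\min\big(\phi(\rho),\phi(1)\big).$$

Move a short free interval from the side attaining this minimum to the point $r=(1+\rho)/2$. The cost and the horizon are unchanged, and $J$ strictly increases. ∎

**Remark 1.** The conformists may be a small minority. Fix any $\lambda\in(0,1)$, and take $\alpha=1$ and $y_0=\beta<1-\lambda$. Then $y_L\le2\beta$, while (13) gives $\Lambda_\lambda\ge\sqrt{\beta(1-\lambda-\beta)}$. The proofs of (i) and (ii) apply with $\Lambda_\lambda$ in place of $\Lambda$. As $\beta\to0$, all two-ended strategies therefore lose an unbounded factor, even in a society that is 99% strong-willed.

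## 6 Conclusions and Future Work

For a set of conformist rules, the first-or-last principle holds for all Markov type dynamics exactly when no two of the rules lean in opposite directions. When two do, nearly independent choices of rule can force any schedule that stops before the deadline. Fixed types are more constrained. Starting from rest with both opinions present, and with $\tilde p=0$, influencing last secures at least the square of the best achievable support, and this bound is sharp.

Our constructions use types with different flip probabilities, and we have not minimized the number of types in Theorem 1(iii). We do not know the sharp loss for fixed types started away from rest, or for populations with rebels when condition (b) of Theorem 2 fails.

## Appendix: Martingale Concentration

*Proof of Lemma 1.* This is the usual constant step-size argument [13], applied path by path. Let $X_k$ list the frequencies of the (type, opinion) pairs after $k$ slots, and let $u_k$ be the agency's next decision. Then

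$$X_{k+1}=X_k+\tfrac1M\big(F(X_k,u_k)+D_{k+1}\big).$$

Here $F(\cdot,0)$ and $F(\cdot,1)$ are polynomial maps independent of $M$, and the $D_k$ are uniformly bounded martingale differences. Started from type shares $w$, the equation $\dot X=F(X,u)$ keeps these shares constant and reduces to (1).

Give each slot the duration $\tau/T=1/M+O(M^{-2})$. For the realized strategy, the solution of the O.D.E. at the slot boundaries satisfies the same recursion, with $D_{k+1}=0$ and an error $O(M^{-2})$ per step. The discrete Gronwall inequality gives

$$|X_T-X(\tau)|\le C\Big(|X_0-X(0)|+\frac1M+\frac1M\max_{k\le T}\Big|\sum_{l\le k}D_l\Big|\Big),$$

where $C$ is independent of $M$ and of the agency. By Doob's $L^2$ inequality, the maximum has expectation $O(\sqrt T)$. Taking expectations proves the lemma. ∎

## References

[1] A. Saxena, B. Kumar, A. Gupta, N. Sahasrabudhe and S. Moharir, "Influencing opinions of heterogeneous populations over finite time horizons," arXiv:1905.04448, 2019.

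[2] B. Kumar, N. Sahasrabudhe and S. Moharir, "On influencing opinion dynamics over finite time horizons," *Proc. MTNS*, 2018.

[3] A. Gupta, S. Moharir and N. Sahasrabudhe, "Influencing opinion dynamics in networks with limited interaction," arXiv:2002.00664, 2020.

[4] S. Eshghi, V. M. Preciado, S. Sarkar, S. S. Venkatesh, Q. Zhao, R. D'Souza and A. Swami, "Spread, then target, and advertise in waves: optimal budget allocation across advertising channels," arXiv:1702.03432, 2017.

[5] M. Brede, V. Restocchi and S. Stein, "Effects of time horizons on influence maximization in the voter dynamics," arXiv:1810.02739, 2018.

[6] G. Fibich and A. Golan, "Optimal promotions of new products on networks," arXiv:2504.06967, 2025.

[7] N. Masuda, N. Gibert and S. Redner, "Heterogeneous voter models," *Physical Review E*, vol. 82, 010103, 2010.

[8] A. Jędrzejewski and J. F. F. Mendes, "Unified framework for binary-choice dynamics: analysis and applications," arXiv:2607.06803, 2026.

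[9] R. Lambiotte, J. Saramäki and V. D. Blondel, "Dynamics of latent voters," arXiv:0811.1464, 2008.

[10] F. Cordero, S. Hummel and E. Schertzer, "General selection models: Bernstein duality and minimal ancestral structures," *Annals of Applied Probability*, vol. 32, 2022.

[11] J. T. Cox, R. Durrett and E. A. Perkins, "Voter model perturbations and reaction diffusion equations," *Astérisque*, vol. 349, 2013.

[12] W. Walter, *Ordinary Differential Equations*, Springer, 1998.

[13] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*, Cambridge University Press, 2008.
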